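# Fixed-Budget Pure Exploration in Multinomial Logit Bandits under Arbitrary Assortment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how reliably the best assortment of a Multinomial Logit bandit (MNL-bandit) can be found with a fixed number $T$ of offers. The guarantee of [Fang, 2022] needs a cardinality constraint, bounded preferences and a unique optimum. We remove all three assumptions. For every downward-closed family of feasible assortments, we prove a gap-dependent error bound in which a fractional covering number $\chi$ takes the place of the number of items. We also show that, for every such family, the minimax exponent of the probability of losing $\varepsilon$ in revenue is $\Theta(\varepsilon^2/\chi)$. With $N$ items and capacity $K$, the same algorithm improves the two exponents in Fang's bound by factors of order $K^3$ and $K^2\log N$.

## 1 Introduction

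In an MNL-bandit, a seller repeatedly offers a set of items and sees which one, if any, is bought. Choices follow the multinomial logit model with unknown preferences. In fixed-budget pure exploration, the seller makes $T$ offers and must then name the assortment of largest expected revenue.

[Fang, 2022] gave the first guarantee for this problem. It assumes that any $K$ of the $N$ items may be offered, that no item is more attractive than buying nothing, and that the optimum is unique. With the constants of its proof written as $c$, it bounds the misidentification probability by

$$O\Big(KN^2\exp\Big(-\frac{c\,(T-N)}{K^2\log(N+K)\,H_1}\Big)+K^3\exp\Big(-\frac{c\,(T-N)}{K^2\log(N+K)\,H_2}\Big)\Big).\tag{1}$$

The hardness quantities $H_1,H_2$ are recalled in Section 4.2.

This analysis reduces the problem to ranking the items. It therefore does not cover shelf-space limits, category quotas, or the choice of one price per product. It also estimates every preference accurately, which is expensive when preferences are large.

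Our algorithm estimates no preference. It offers random feasible sets, restricted to the items whose reward is above a threshold, and lowers the threshold by one step whenever a buyer purchases nothing. We show that the resulting sales counts estimate the best revenue within every feasible assortment at once. Our contributions are as follows.

- We give an algorithm, FB-MNL-RACE, for arbitrary downward-closed constraints and arbitrary nonnegative preferences, with ties allowed. Its gap-dependent bound holds for all revenue tolerances simultaneously, including exact identification (Theorem 1).
- In Fang's setting, the same algorithm replaces the factor $K^2\log(N+K)$ in (1) by $\log(2N/K)/K$ in the first exponent and by a constant in the second (Theorem 2). It also improves the exponents obtained by converting the published fixed-confidence algorithms.
- We prove that its worst-case error exponent is optimal up to a universal constant, for every constraint family (Theorem 3).

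## 2 Related Work

The MNL-bandit goes back to [Rusmevichientong *et al.*, 2010; Sauré and Zeevi, 2013]. The device of repeating an offer until nothing is bought is taken from [Agrawal *et al.*, 2019], who minimize regret under totally unimodular constraints. When there is no constraint, the problem is a search for one reward threshold. This has been exploited by trisection [Wang *et al.*, 2018] and by stochastic approximation [Peeters and den Boer, 2022]. Our descending threshold uses the same structure, for all feasible assortments together.

For fixed confidence and capacity $K$, the algorithm of [Yang, 2021] uses $\tilde O(NK+\sum_i\Delta_i^{-2})$ offers, where $\Delta_i$ is the revenue lost by misclassifying item $i$. [Karpov and Zhang, 2022] give bounds in terms of advantage-score gaps, with additional powers of $K$. [Lee and Oh, 2026] treat linear utilities. The reduction of [Balagopalan *et al.*, 2026] turns a sample complexity $A\ln(1/\delta)+B$ into a fixed-budget error $\exp(-\Omega(T/(A\log T)))$ for large $T$. These conversions and (1) are the best earlier guarantees we know of.

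From ordinary bandits we borrow successive halving [Karnin *et al.*, 2013], geometrically decreasing round budgets [Even-Dar *et al.*, 2006], and the aim of covering all tolerances with one algorithm [Zhao *et al.*, 2023]. Fractional covers also appear in bandits with side observations [Buccapatnam *et al.*, 2014]. There, one action reveals a sample of every arm it covers. Here the offered items compete for a single purchase.

## 3 Problem Setting and Preliminaries

An instance consists of rewards $\mathbf r\in[0,1]^N$, preferences $\mathbf v\in[0,\infty)^N$, and a family $\mathcal S$ of *feasible* subsets of $[N]$. The family contains every singleton and is closed under taking subsets. The seller knows $\mathcal S$ and $\mathbf r$, and may offer only feasible sets.

Write $v(S)=\sum_{i\in S}v_i$, and similarly for other vectors, and let $x^+=\max\{x,0\}$. A buyer offered $S$ purchases $i\in S$ with probability $v_i/(1+v(S))$, and otherwise purchases nothing. The revenue of $S$ and the optimal revenue are

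$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad \theta=\max_{S\in\mathcal S}R(S).$$

After at most $T$ offers the seller returns $\hat S\in\mathcal S$. We bound

$$e_T(\varepsilon)=\mathbb P[R(\hat S)\le\theta-\varepsilon],\qquad 0<\varepsilon\le\theta.$$

The misidentification probability is $e_T=e_T(\Delta_{\min})$, where $\Delta_{\min}$ is the least positive value of $\theta-R(S)$ over $\mathcal S$.

The *fractional covering number* of a set $P$ of items is

$$\chi(P)=\min\Big\{\sum_{S\in\mathcal S}\mu_S:\ \mu\ge0,\ \sum_{S\ni i}\mu_S\ge1\text{ for all }i\in P\Big\}.$$

It is monotone and subadditive. It is at least $1$ for nonempty $P$ and at most $1$ for feasible $P$. We write $\chi=\chi([N])$.

| Constraint | $\chi$ |
|---|---|
| At most $K\le N$ items | $N/K$ |
| At most $K_a\le N_a$ of the $N_a$ items in each category $a$ | $\max_a N_a/K_a$ |
| At most one of $p$ prices for each of any number of products | $p$ |
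| Item sizes $s_i\le1$ on a shelf of length $1$ | at most $1+2\sum_i s_i$ |

For $\kappa\ge\max\{1,\chi(P)\}$, a *$\kappa$-cover* of $P$ is a random feasible set $C\subseteq P$ with $\mathbb P[i\in C]=1/\kappa$ for every $i\in P$. To construct one, take an optimal $\mu$ and choose $S\cap P$ with probability $\mu_S/\kappa$, or $\emptyset$ with the remaining probability. Then delete items at random to make the marginals exact.

An *epoch* offers one set repeatedly until a buyer purchases nothing. Let $X$ count the sales, in one epoch, of the items in a subset $B$ of the offered set. Ignoring all other sales shows that $X$ is geometric with mean $v(B)$. Hence

$$\mathbb E(1+\psi)^X=\frac1{1-\psi\,v(B)}\qquad\text{if }\psi>-1\text{ and }\psi\,v(B)<1.\tag{2}$$

## 4 Algorithmic Framework

We start from the standard fixed-point description of the revenue. For $S\in\mathcal S$, define

$$\bar R(S)=\max_{S'\subseteq S}R(S'),\qquad F_S(x)=\sum_{i\in S}v_i(r_i-x)^+.$$

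**Lemma 1** (cf. [Rusmevichientong *et al.*, 2010]).

*(a) $\bar R(S)$ is the unique solution of $F_S(x)=x$, and it is the revenue of $\{i\in S:r_i\ge\bar R(S)\}$. In particular, $F_S(\theta)\le\theta$.*

*(b) If every item of $S$ has reward at least $y$, then $R(S)\ge\min\{y,\bar R(S)\}$.*

*Proof.* For every $x$,

$$\sum_{i\in S}v_i(r_i-x)-x=(1+v(S))(R(S)-x).\tag{3}$$

Maximizing the left side over subsets shows that $F_S(x)-x$ has the sign of $\bar R(S)-x$, which gives (a). For (b), take $x=\min\{y,\bar R(S)\}$. The left side of (3) then equals $F_S(x)-x\ge0$. □

### 4.1 A Race-and-Halve Algorithm

The first subroutine runs a race among the feasible subsets of a pool $P$.

**Algorithm 1** RACE$(P,\kappa,n)$

```
Initialization: counter k ← n; sales X(i) ← 0 for all i in P.
while k ≥ 1 do
    Draw a fresh κ-cover C of P.
    Run one epoch on {i in C : r_i ≥ k/n}, adding 1 to X(i) at each sale of i.
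    k ← k − 1.
end while
```

We call $k/n$ the *level*. An item is *open* if its reward is at least the level. A feasible $S\subseteq P$ *finishes* at the first moment when $\kappa X(S)\ge k$, and $\hat R(S)$ denotes the level at that moment.

At level $x$, item $i$ has been open for about $n(r_i-x)^+$ epochs. Thus $\kappa X(S)/n$ estimates $F_S(x)$, and $\hat R(S)$ estimates $\bar R(S)$.

At the first finish, consider the feasible sets of open items that have the most sales. The *winner* is an inclusion-maximal one among them. Only open items have sales, so the winner has finished. An item *qualifies* when it first belongs to a finished assortment consisting of open items.

The second subroutine uses a race to halve the covering number of the pool.

**Algorithm 2** SHORTLIST$(P,\kappa,n)$, for $\kappa\ge8$

```
Run RACE(P, κ, n), interrupting it after 8n offers.
List 1: the winner's items, then the other qualified items in order of qualification.
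List 2: all of P by decreasing sales at the first finish, ties by decreasing reward.
From each list take the longest prefix with covering number at most κ/4.
Return: the union of the two prefixes.
```

The output contains the winner and has covering number at most $\kappa/2$. List 1 is used for Theorem 1 and List 2 for Theorem 2.

Let $L=\max\{1,\lfloor\log_2\chi\rfloor-1\}$ and $\kappa_q=\chi/2^q$. Then $\kappa_q\ge8$ for $q\le L-2$, and $1\le\kappa_{L-1}<8$.

**Algorithm 3** FB-MNL-RACE

```
Input: feasible family, rewards, budget T ≥ 64L.
Initialization: P_0 ← [N].
for q = 0, ..., L−2 do
    n_q ← floor( (T/64)(1/L + 2^(−q/2)) ).
    P_{q+1} ← SHORTLIST(P_q, κ_q, n_q).
end for
n_{L−1} ← floor(T/4).
Run RACE(P_{L−1}, κ_{L−1}, n_{L−1}) until the first finish.
Return: its winner.
```

Let $A_g$ be the union of all feasible assortments with revenue at least $\theta-g$, and let $W=\max\{1,\max_{S\in\mathcal S}v(S)\}$. Define

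$$H(\varepsilon)=\chi W^2+\sup_{g\ge\varepsilon}\frac{\chi(A_g)}{g^2}.$$

Below, $c>0$ is a universal constant. The proofs give $c=2^{-21}$, which we have not tried to optimize.

**Theorem 1.** *FB-MNL-RACE makes at most $T$ offers. On every instance and for every $0<\varepsilon\le\theta$,*

$$e_T(\varepsilon)\le3L|\mathcal S|\exp\Big(-\frac{cT}{\theta\,\min\{\chi/\varepsilon^2,\ L\,H(\varepsilon)\}}\Big).$$

*The choice $\varepsilon=\Delta_{\min}$ bounds the misidentification probability.*

*Proof.* We analyze the two subroutines and then combine the rounds. Random variables such as $\hat R(S)$ refer to the uninterrupted race, whose epochs are independent. The algorithm observes an initial segment of that race.

#### Correctness and Probability of RACE

**Lemma 2.** *The first finish always occurs within $n$ offers.*

*Proof.* Suppose nothing has finished, so that $\kappa X(S)<k$ for every feasible $S\subseteq P$. Averaging this inequality over a $\kappa$-cover gives $X(P)<k$. Exactly $n-k$ buyers have purchased nothing, so fewer than $n$ offers have been made. □

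The total number of offers is therefore at most $\frac T8\big(1+\frac1{1-2^{-1/2}}\big)+\frac T4<T$.

The next lemma is the main step. Its bound involves neither the size of $S$ nor the magnitude of the preferences.

**Lemma 3.** *Let $S\subseteq P$ be feasible, let $\alpha>0$, and let $b\ge\max\{\bar R(S),\alpha\}$. Then*

$$\mathbb P\big[|\hat R(S)-\bar R(S)|\ge\alpha\big]\le2\exp\Big(-\frac{n\alpha^2}{16\kappa b}\Big).$$

*Proof.* We may assume $\alpha\ge2/n$, since otherwise the bound exceeds $1$. Put $\rho=\bar R(S)$ and $\psi=\alpha/(4b)\le1/4$, so that $\rho\psi\le\alpha/4$.

Index the epochs by their counter, and let $X_k$ count the sales in epochs $n,n-1,\dots,k$. For $1\le k\le n$,

$$\hat R(S)\ge k/n\iff\kappa X_k(S)\ge k.\tag{4}$$

Let $V_j$ be the total preference of the items of $S$ that are open in epoch $j$. Let $U_j$ be the total preference of those actually offered. Then $U_j\le V_j$ and $\mathbb EU_j=V_j/\kappa$. Counting the epochs in which each item is open gives

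$$\sum_{j=k}^nV_j=\sum_{i\in S:\ r_i\ge k/n}v_i\,(\lfloor nr_i\rfloor-k+1).\tag{5}$$

*Upper tail.* Let $k=\lceil n(\rho+\alpha)\rceil$. If $k>n$ or $V_k=0$, the event $\hat R(S)\ge\rho+\alpha$ has probability zero. Otherwise, since $(k-1)/n\ge\rho+\alpha/2$, equation (5) and $F_S(\rho)=\rho$ give

$$0<\frac1n\sum_{j=k}^nV_j\le\rho-\frac{\alpha V_k}2\le\rho\,(1-\psi V_k).$$

In particular $\psi V_k<1$. For $j\ge k$ we have $U_j\le V_k$. By (2) and independence,

$$\mathbb E(1+\psi)^{X_k(S)}=\prod_{j=k}^n\mathbb E\frac1{1-\psi U_j}\le\prod_{j=k}^n\Big(1+\frac{\psi V_j}{\kappa(1-\psi V_k)}\Big)\le e^{n\psi\rho/\kappa}.$$

Apply (4), Markov's inequality and $\ln(1+\psi)\ge\psi-\psi^2/2$. This gives

$$\mathbb P[\hat R(S)\ge\rho+\alpha]\le\exp\Big(-\frac n\kappa\big[(\rho+\alpha)(\psi-\psi^2/2)-\psi\rho\big]\Big).$$

The bracket is at least $\alpha\psi-b\psi^2=3\alpha^2/(16b)$.

*Lower tail.* We may assume $\rho\ge\alpha$. Replace $S$ by $\{i\in S:r_i\ge\rho\}$. This preserves $\rho$ and can only lower $\hat R(S)$.

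Let $V=v(S)$ and $k=\lfloor n(\rho-\alpha)\rfloor+1$. Then $k/n\le\rho-\alpha/2$, so (5) gives

$$\frac1n\sum_{j=k}^nV_j\ge\sum_{i\in S}v_i\Big(r_i-\frac kn\Big)\ge\rho+\frac{\alpha V}2\ge\rho\,(1+\psi V).$$

By (2) and $U_j\le V$,

$$\mathbb E(1-\psi)^{X_k(S)}=\prod_{j=k}^n\mathbb E\frac1{1+\psi U_j}\le\prod_{j=k}^n\Big(1-\frac{\psi V_j}{\kappa(1+\psi V)}\Big)\le e^{-n\psi\rho/\kappa}.$$

If $\hat R(S)\le\rho-\alpha$, then $X_k(S)<k/\kappa$ by (4). Markov's inequality and $-\ln(1-\psi)\le\psi+\psi^2$ give

$$\mathbb P[\hat R(S)\le\rho-\alpha]\le\exp\Big(-\frac n\kappa\big[\psi\rho-(\rho-\alpha/2)(\psi+\psi^2)\big]\Big).$$

The bracket is at least $\alpha\psi/2-b\psi^2=\alpha^2/(16b)$. □

For $0<\alpha\le\theta$, put $\ell=n\alpha^2/(16\kappa\theta)$. Call a race *$\alpha$-accurate* if $|\hat R(S)-\bar R(S)|<\alpha$ for every feasible $S\subseteq P$.

**Corollary 1.** *A race is $\alpha$-accurate with probability at least $1-2|\mathcal S|e^{-\ell}$. In that case, at any level $y$, every finished assortment of open items has revenue above $y-\alpha$. In particular, the winner is within $2\alpha$ of the best revenue in $P$.*

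*Proof.* The first claim is Lemma 3 with $b=\theta$ and a union bound. An assortment that has finished by level $y$ has $\bar R(S)>\hat R(S)-\alpha\ge y-\alpha$, so Lemma 1(b) gives the second claim. For the third, the best assortment in $P$ finishes less than $\alpha$ below its revenue, and the first finish is no lower. □

#### Correctness and Probability of SHORTLIST

**Lemma 4.** *Suppose $P$ contains an optimal assortment, $0<\alpha\le\min\{\theta/2,\,1/(2W)\}$, and $\chi(A_{2\alpha})\le\kappa/4$. Then the output of SHORTLIST contains an optimal assortment with probability at least $1-3|\mathcal S|e^{-\ell}$.*

*Proof.* As before, we may assume $\alpha\ge2/n$. We first show that the race is unlikely to be interrupted too early.

Let $Y$ be the total sales in the epochs with level above $\theta-\alpha$. Item $i$ is open in at most $n((r_i-\theta)^++2\alpha)$ of these epochs. For a $\kappa$-cover $C$, therefore,

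$$\mathbb EY\le n\,\mathbb E[F_C(\theta)+2\alpha\,v(C)]\le2n.$$

Take $\psi=1/(2W)$. Since $1/(1-\psi u)\le1+2\psi u$ for $0\le u\le W$, equation (2) gives $\mathbb E(1+\psi)^Y\le e^{4n\psi}$. Using $\ln(1+\psi)\ge3\psi/4$, we obtain

$$\mathbb P[Y\ge7n]\le e^{-n\psi}\le e^{-n\alpha}\le e^{-\ell}.$$

If $Y<7n$, all these epochs are completed within $8n$ offers.

Suppose also that the race is $\alpha$-accurate. By Lemma 1(a), $P$ contains an optimal assortment $S^*$ whose rewards are all at least $\theta$. At some level above $\theta-\alpha$, the set $S^*$ has finished and all its items are open. They have then qualified.

By Corollary 1, every item that qualifies at a level above $\theta-\alpha$ belongs to $A_{2\alpha}$. These items form a prefix of List 1 with covering number at most $\kappa/4$. Hence $S^*$ is kept. □

#### Combining the Rounds

Every round satisfies $n_q\ge\frac T{128}(1/L+2^{-q/2})$. We apply the preceding results conditionally on the earlier rounds, with accuracy $\alpha_q$ and exponent $\ell_q=n_q\alpha_q^2/(16\kappa_q\theta)$.

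For the first term of the minimum, take $\alpha_q=2^{-q/4}\varepsilon/16$. Then $\ell_q\ge cT\varepsilon^2/(\chi\theta)$ for every $q$. Each shortlist contains its winner. So if every round $q$ is $\alpha_q$-accurate, the returned assortment loses at most

$$\sum_q2\alpha_q\le\frac{\varepsilon}{8(1-2^{-1/4})}<\varepsilon.$$

For the second term, take $g_q=\sqrt{\kappa_q/(8H(\varepsilon))}$ and $\alpha_q=g_q/8$. Then $\ell_q\ge cT/(\theta LH(\varepsilon))$.

Since $A_\theta=[N]$, we have $H(\varepsilon)\ge\chi\max\{W^2,\theta^{-2}\}$, and hence $\alpha_q\le\min\{\theta/2,1/(2W)\}$. Since $A_\varepsilon$ is nonempty, we also have $H(\varepsilon)\ge\varepsilon^{-2}$, and hence $g_{L-1}<\varepsilon$.

The rounds with $g_q\ge\varepsilon$ come first. In each of them,

$$\chi(A_{2\alpha_q})\le\chi(A_{g_q})\le H(\varepsilon)g_q^2=\kappa_q/8,$$

so Lemma 4 preserves an optimal assortment. By Corollary 1, the remaining rounds together lose at most

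$$\sum_{q:\ g_q<\varepsilon}2\alpha_q<\frac{\varepsilon}{4(1-2^{-1/2})}<\varepsilon.$$

In both cases, a union bound over the $L$ rounds proves Theorem 1. □

### 4.2 The Cardinality Constraint

We now adopt the assumptions of [Fang, 2022]: $\mathcal S=\{S:|S|\le K\}$ with $K\le N$, all $v_i\le1$, and a unique optimal assortment $S^*$. Here $\chi(P)=\max\{1,|P|/K\}$ for nonempty $P$, and $L\le\log_2(2N/K)$.

Label the items so that the advantage scores $\eta_i=v_i(r_i-\theta)$ are nonincreasing, and put $\eta_{N+1}=-\infty$. By (3) and uniqueness, $S^*=[m]$ for some $1\le m\le K$, with $\eta_m>\max\{0,\eta_{m+1}\}$. If $m<K$, then also $\eta_{m+1}<0$.

The quantities in (1) are

$$H_1=\max_i\frac{i}{(\Delta^{(K)}_i)^2},\qquad H_2=\max_i\frac i{(r_i-\theta)^2},$$

where $\Delta_i^{(K)}$ is $\eta_i-\eta_{K+1}$ for $i\le K$ and $\eta_K-\eta_i$ for $i>K$. We use instead

$$G=\max_{j>2K}\frac j{(\eta_m-\eta_j)^2},\qquad
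\gamma=\begin{cases}\min\{\eta_K-\eta_{K+1},\ \min_{i\le K}(r_i-\theta)\}&\text{if }m=K,\\ \min_i|r_i-\theta|&\text{if }m<K.\end{cases}$$

The definitions give $G\le H_1$ and $\gamma^{-2}\le\max\{H_1/K,H_2\}$.

**Theorem 2.** *Under these assumptions, FB-MNL-RACE satisfies*

$$e_T\le\Big(6N^2\exp\Big(-\frac{cT}{LG}\Big)\Big)^{K}+4N\exp(-cT\gamma^2).$$

*The first term is omitted when $N<8K$.*

*Proof.* We need an estimate for individual items. For $0<\alpha\le1$, let $X^-(i)$ count the sales of $i\in P$ at levels at least $\theta+\alpha$. Let $X^+(i)$ count its sales at levels above $\theta-\alpha$.

**Lemma 5.** *With probability at least $1-2e^{-n\alpha^2/(16\kappa)}$,*

$$\eta_i^+-3\alpha\le\frac\kappa nX^-(i)\le\frac\kappa nX^+(i)\le\eta_i^++3\alpha.\tag{6}$$

*Proof.* We may assume $\alpha\ge1/n$. Counting open epochs and using $v_i\le1$ gives

$$\frac\kappa n\mathbb EX^-(i)\ge\eta_i^+-2\alpha,\qquad\frac\kappa n\mathbb EX^+(i)\le\eta_i^++2\alpha.$$

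Let $Z$ be either count, and put $u=\kappa\,\mathbb EZ/n\le1$. For $|\psi|\le1/2$, equation (2) shows that each open epoch contributes to $\mathbb E(1+\psi)^Z$ the factor

$$1+\frac{\psi v_i}{\kappa(1-\psi v_i)}\le\exp\Big(\frac{v_i}\kappa(\psi+2\psi^2)\Big).$$

Hence $\mathbb E(1+\psi)^Z\le\exp(nu(\psi+2\psi^2)/\kappa)$. Apply Markov's inequality with $\psi=\pm\alpha/6$. Each of the events $\pm(\kappa Z/n-u)\ge\alpha$ has probability at most

$$\exp\Big(-\frac n\kappa(\alpha|\psi|-3\psi^2)\Big)=e^{-n\alpha^2/(12\kappa)}.\qquad\square$$

*Shortlist rounds.* These exist only if $N\ge8K$. Suppose $S^*\subseteq P$, and let $p=\lfloor K\kappa/4\rfloor\ge2K$. The first $p$ items of List 2 are kept, so we may assume $|P|>p$.

Put $g=\eta_m-\eta_{p+1}\le2$ and $\alpha=g/16$. Since $g^2\ge(p+1)/G\ge K\kappa/(4G)$, we have

$$\frac{n\alpha^2}{16\kappa}\ge\frac{cKT}{LG}.$$

Apply Lemma 3 with $b=1$ to $S^*$ and to the at most $N^K$ maximal feasible subsets of $P$. Apply Lemma 5 to every item of $P$. Except with probability $6N^Ke^{-cKT/(LG)}$, the first finish occurs at a level in $(\theta-\alpha,\theta+\alpha)$ and (6) holds for all items. The sales of each item $i$ at the first finish then lie between $X^-(i)$ and $X^+(i)$.

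Take $i\in S^*$ and $j\in P$ with $j>p$. There are two cases.

- If $\eta_j>-g/2$, then $\eta_i-\eta_j^+\ge g/2=8\alpha$. By (6), item $i$ has more sales than $j$.
- If $\eta_j\le-g/2$, then $r_j\le\theta-g/2$. Item $j$ has not yet opened, so it has no sales, and its reward is below $r_i$.

In both cases $i$ precedes $j$ in List 2. Thus $S^*$ lies among the first $p$ items and is kept. There are at most $N$ rounds, and $6N^{K+1}\le(6N^2)^K$. This gives the first term.

*Last round.* Suppose $S^*\subseteq P$ and put $\alpha=\gamma/16$. Here $\kappa<8$ and $n\ge T/8$. By Lemmas 3 and 5, except with probability $4Ne^{-cT\gamma^2}$, we have $|\hat R(S^*)-\theta|<\alpha$ and (6) holds for all items.

If $m<K$, no item outside $S^*$ is open at a level above $\theta-\alpha$. If $m=K$, any such item $j$ has $\eta_j\ge-\alpha$. For every $i\in S^*$ we then have $\eta_i-\eta_j^+\ge15\alpha$, and so $X^-(i)>X^+(j)$.

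In either case, $S^*$ maximizes $X^-$ over the feasible subsets of $P$. By (4), if any assortment finished at a level at least $\theta+\alpha$, then $S^*$ would too. The first finish therefore occurs at a level in $(\theta-\alpha,\theta+\alpha)$.

At that moment all of $S^*$ is open, and each of its items has more sales than any other open item. If other open items exist, then $|S^*|=K$. Hence the winner is $S^*$. □

**Remarks.** Theorem 2 gives the error exponent $\Omega(\min\{K/(H_1\log(2N/K)),\,1/H_2\})$. The gain over (1) also appears at moderate budgets. Whenever the first term is below $1$, it is at most $6N^2e^{-cT/(LH_1)}$, which already removes the factor $K^2$.

To compare with the fixed-confidence conversions, note that $G\le2\sum_{j>m}(\eta_m-\eta_j)^{-2}$. By (3), swapping $m$ for $j$ loses at most $\eta_m-\eta_j$ in revenue. Likewise, each term defining $\gamma$ is at least the loss from one swap, deletion or addition.

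Thus $G+\gamma^{-2}=O(A)$, where $A$ is the coefficient of $\ln(1/\delta)$ in the bound of [Yang, 2021]. The same holds for [Karpov and Zhang, 2022], directly from their gap definitions. Theorem 2 therefore replaces the $\log T$ of the conversion by $\log(2N/K)$, and it divides the contribution of $G$ by a further factor $K$.

Finishing and qualifying can be tested by maximizing a linear function over $\mathcal S$. The same operation is the separation problem for the dual of the covering program. The algorithm therefore runs in time polynomial in $T$ and the input size whenever that maximization takes polynomial time [Grötschel *et al.*, 1981].

## 5 Discussion on Lower Bound

We now show that $\chi$ is the right parameter for each individual constraint family. The construction extends the planted-assortment instances of [Chen and Wang, 2018], with an optimal dual solution of the covering program in place of uniform preferences.

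**Theorem 3.** *Fix any family $\mathcal S$ on $N\ge2$ items, any $0<\theta_0\le1$, and any $0<\varepsilon\le\theta_0/24$. For every budget $T$ and every algorithm, there is an instance with $\mathbf v\in[0,1]^N$ and $\theta\le\theta_0$ on which*

$$e_T(\varepsilon)\ge\frac14\exp\Big(-\frac{2^{14}\,T\varepsilon^2}{\chi\,\theta_0}\Big).$$

*Proof.* We use two standard facts. First, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P[E]\ln(1/\mathbb Q[E])-\ln2$ for any event $E$. Hence

$$\mathbb P[E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb Q[E]\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}.\tag{7}$$

Second, suppose the preferences on a set $B$ are multiplied by $1+z$, where $z\ge0$. Let $p$ be the original probability of buying from $B$ when $S$ is offered. The divergence from the original choice distribution to the new one is

$$\ln(1+zp)-p\ln(1+z)\le\tfrac12pz^2\le\tfrac12z^2\,v(S\cap B).\tag{8}$$

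*Case $\chi\ge8$.* By linear programming duality, there is a vector $\mathbf y\ge0$ with $y([N])=\chi$ and $y(S)\le1$ for every feasible $S$. Let $C$ be a $\chi$-cover of $[N]$. Then $\mathbb E\,y(C)=1$, so $y(C)=1$ almost surely.

Set all rewards to $1$, and put $a=\theta_0/2$ and $z=16\varepsilon/\theta_0\le1$. Let $\mathbf v=a\mathbf y$, and obtain $\mathbf v^C$ by multiplying the preferences on $C$ by $1+z$. Under $\mathbf v^C$, all preferences and revenues are at most $\theta_0$.

Let $E$ be the event $y(\hat S\cap C)\le1/2$. On $E$ we have $v^C(\hat S)\le a(1+z/2)$, whereas $v^C(C)=a(1+z)\le1$. The function $w/(1+w)$ has slope at least $1/4$ on $[0,1]$. So on $E$, the output loses at least $az/8=\varepsilon$ under $\mathbf v^C$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $C$ and the interaction, when buyers follow $\mathbf v$ and $\mathbf v^C$ respectively. Under $\mathbb P$, the set $C$ is independent of the interaction. Therefore $\mathbb E\,y(\hat S\cap C)\le1/\chi$, and $\mathbb P[E]\ge3/4$.

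By the same independence, the chain rule and (8),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{Taz^2}{2\chi}=\frac{64\,T\varepsilon^2}{\chi\theta_0}.$$

Now (7) gives the claimed bound on average over $C$, and hence for some $C$.

*Case $\chi<8$.* Put $x=\theta_0/4$, $r_1=1$ and $v_2=1$, and give all items other than $1$ and $2$ preference zero. Let $r_2=x$ if $\{1,2\}$ is feasible, and $r_2=2x$ otherwise. Choose two values $v_1^\pm$ so that $R(\{1\})=x\pm3\varepsilon$. Then

$$x/2\le v_1^-<v_1^+\le1,\qquad v_1^+-v_1^-\le16\varepsilon.$$

If $\{1,2\}$ is infeasible, then $R(\{2\})=x$. If it is feasible, then $R(\{2\})=x/2$ and

$$R(\{1,2\})-R(\{1\})=\frac{x-R(\{1\})}{2+v_1}.$$

Let $E$ be the event $\hat S\cap\{1,2\}\ne\{1\}$. In both situations, the output loses at least $\varepsilon$ on $E$ under $v_1^+$, and on the complement of $E$ under $v_1^-$.

If $E$ has probability below $1/2$ under $v_1^-$, that instance proves the claim. Otherwise we apply (7). By (8), the divergence is at most

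$$\frac{T(v_1^+-v_1^-)^2}{2v_1^-}\le\frac{2^{10}T\varepsilon^2}{\theta_0}\le\frac{2^{13}T\varepsilon^2}{\chi\theta_0}.\qquad\square$$

Theorems 1 and 3 determine the minimax error exponent over instances with $\theta\le\theta_0$. For every constraint family it is

$$\Theta\Big(\frac{\varepsilon^2}{\chi\,\theta_0}\Big),$$

with universal constants, whether or not the preferences are bounded. Under capacity $K$ this is $\Theta(K\varepsilon^2/(N\theta_0))$. FB-MNL-RACE attains it without knowing $\varepsilon$ or $\theta_0$.

The factor $L$ in the gap-dependent part of Theorem 1 has a known counterpart. For $K=1$ and unit rewards the problem is a Bernoulli bandit, where a logarithmic loss is necessary [Carpentier and Locatelli, 2016].

## 6 Conclusions

We extended fixed-budget identification in MNL-bandits to all downward-closed constraints, unbounded preferences and tied optima, and sharpened the bound in the original setting. The fractional covering number determines the minimax error exponent for every constraint family.

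Some questions remain. Theorem 3 concerns a given revenue tolerance, and it does not show that our gap-dependent bounds are optimal on each instance or for exact identification under each family. We have not determined the best prefactor in Theorem 1, or whether the gap-free term $\chi W^2$ in $H(\varepsilon)$ is needed.

## References

[Agrawal *et al.*, 2019] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

[Balagopalan *et al.*, 2026] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026. arXiv:2602.03972.

[Buccapatnam *et al.*, 2014] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff. Stochastic bandits with side observations on networks. In *SIGMETRICS*, 2014.

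[Carpentier and Locatelli, 2016] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

[Chen and Wang, 2018] X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 46(5), 2018.

[Even-Dar *et al.*, 2006] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[Fang, 2022] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. In *IJCAI*, 2022.

[Grötschel *et al.*, 1981] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2), 1981.

[Karnin *et al.*, 2013] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

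[Karpov and Zhang, 2022] N. Karpov and Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. In *AAAI*, 2022.

[Lee and Oh, 2026] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In *ICML*, 2026. arXiv:2605.25592.

[Peeters and den Boer, 2022] Y. Peeters and A. V. den Boer. Stochastic approximation for uncapacitated assortment optimization under the multinomial logit model. *Naval Research Logistics*, 69, 2022.

[Rusmevichientong *et al.*, 2010] P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

[Sauré and Zeevi, 2013] D. Sauré and A. Zeevi. Optimal dynamic assortment planning with demand learning. *Manufacturing & Service Operations Management*, 15(3), 2013.

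[Wang *et al.*, 2018] Y. Wang, X. Chen, and Y. Zhou. Near-optimal policies for dynamic multinomial logit assortment selection models. In *NeurIPS*, 2018.

[Yang, 2021] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. In *AISTATS*, 2021.

[Zhao *et al.*, 2023] Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. In *ICML*, 2023.
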